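\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amscd,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{coroll}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\TI}[1]{\mathcal T^{I}_{#1}}
\newcommand{\TS}[1]{\mathcal T^{S}_{#1}}
\newcommand{\FB}{\mathcal F_{\alpha,\beta}}
\newcommand{\JI}{\mathcal J^{I}}
\newcommand{\JS}{\mathcal J^{S}}
\newcommand{\Sla}{Sl\'ade\v cek}

\title{The Correcting Term Theorem by a Single Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Sla's treatment of stochastic feedback linearization rests on one
theorem: adding the correcting term to the drift turns the It\^o rule
for coordinate transformations into the Stratonovich rule. We prove
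this theorem by differentiating one identity once. The proof covers
any number of states, inputs and noise channels, differentiable
dispersion vectorfields, and $C^2$ diffeomorphisms. It shortens the
classical arguments to one use of the first order chain rule and one
use of the product rule. The equivalence of It\^o and Stratonovich
$g\sigma$-linearization follows directly.

\medskip\noindent
{\bf Keywords:} correcting term, It\^o system, Stratonovich system,
feedback linearization.
{\bf MSC classification:} 93B18, 93E03, 60H10.
\end{abstract}

\tableofcontents

\section{Introduction}

Exact linearization seeks coordinates and a feedback in which a
nonlinear control system becomes linear. For an It\^o system the new
drift contains second derivatives of the unknown coordinates; for a
Stratonovich system it does not. \Sla~\cite{sladecek} passes from the
first kind of system to the second by means of a commutative diagram,
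his Theorem~18, which he singles out as probably his most important
result. He proves it in dimension one and asserts it in all
dimensions.

Our goal is a minimal proof of the general statement
(Theorem~\ref{th:main} below). We also derive its principal
application, the reduction of It\^o $g\sigma$-linearization to the
Stratonovich case (Theorem~\ref{th:lin}). The proofs use only
elementary calculus.

\begin{rem}
Mappings are composed from right to left. A prime denotes the Jacobian
matrix, and
$T''(a,b):=\sum_{i,l}a_ib_l\,\partial^2T/\partial x_i\partial x_l$.
\end{rem}

\subsection{Dynamical Systems}

\begin{defn}
A {\bf stochastic dynamical system} is a tuple
$\Theta=(f,g,\sigma,U,x_0)$. Here $U\subset\RR^n$ is open, $x_0\in U$,
$f\colon U\to\RR^n$ is the {\bf drift}, the columns of
$g\colon U\to\RR^{n\times m}$ are the {\bf control vectorfields}, and
the columns $\sigma_1,\dots,\sigma_k$ of the differentiable mapping
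$\sigma\colon U\to\RR^{n\times k}$ are the {\bf dispersion
vectorfields}.
\end{defn}

The tuple stands for the equation $dx=(f+gu)\,dt+\sigma\,dw$, read in
the It\^o or the Stratonovich sense. As in \cite{sladecek}, all
statements concern the coefficients, and the two readings differ only
in their transformation rules. The smoothness, boundedness and rank
assumptions made there will not be needed.

\subsection{Transformations}

\begin{defn}
Let $T\colon U\to V$ be a $C^2$ diffeomorphism. The {\bf It\^o
coordinate transformation} $\TI T$ sends $\Theta$ to the system
$(\tilde f,\tilde g,\tilde\sigma,V,T(x_0))$ determined by
\begin{align}
\tilde f\circ T&=T'f+P_\sigma T,\qquad
 P_\sigma T:=\frac12\sum_{j=1}^kT''(\sigma_j,\sigma_j),\label{eq:f}\\
\tilde g\circ T&=T'g,\label{eq:g}\\
\tilde\sigma_j\circ T&=T'\sigma_j
 \qquad\text{for}\quad 1\le j\le k.\label{eq:s}
\end{align}
The {\bf Stratonovich coordinate transformation} $\TS T$ is given by
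the same formulas without the {\bf It\^o term} $P_\sigma T$.
\end{defn}

\begin{defn}
Let $\alpha$ and $\beta$ be functions of the state, with values in
$\RR^m$ and in the invertible $m\times m$ matrices respectively. The
{\bf regular feedback} $\FB$ replaces $(f,g,\sigma)$ by
$(f+g\alpha,g\beta,\sigma)$. For a triple $(T,\alpha,\beta)$ with
$\alpha,\beta$ defined on $V$ we put $\JI:=\FB\circ\TI T$ and
$\JS:=\FB\circ\TS T$.
\end{defn}

\subsection{Linearity}

A system $(Az,B,S,V,0)$ with constant matrices $A,B,S$ is called {\bf
$g\sigma$-linear}. It is {\bf $g$-controllable} if the columns of
$A^iB$, $0\le i<n$, span $\RR^n$, and {\bf $g\sigma$-controllable} if
they do so together with the columns of $A^iS$. Both notions occur in
\cite{sladecek}. Fix either of them.

\begin{defn}
A triple $(T,\alpha,\beta)$ with $T(x_0)=0$ and $\alpha(0)=0$ {\bf
$g\sigma$-linearizes} an It\^o system $\Theta$ if $\JI(\Theta)$ is
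$g\sigma$-linear and controllable. For a Stratonovich system, $\JS$
takes the place of $\JI$.
\end{defn}

\subsection{Previous Work}\label{sub:prev}

The coordinate invariance of the Stratonovich drift is classical.
According to \cite{sladecek}, Pan~\cite{pan} proved it for control
systems under the name \emph{invariance under transformation rule}. We
know four ways of reaching it.

\emph{Through processes.} One combines It\^o's formula, the conversion
between the two integrals and the Stratonovich chain rule
\cite{ikeda}, and then identifies coefficients. Armstrong and King
\cite[Theorem~4.4]{king}, for example, appeal to the Stratonovich
chain rule. The argument is brief because stochastic calculus does the
work.

\emph{Through second order geometry.} Armstrong and Brigo
\cite[Section~5]{jets} relate the two calculi by $2$-jets and flows.
Armstrong, Brigo and Rossi Ferrucci \cite[Section~1]{proj}, following
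\'Emery~\cite{emery}, use second order tangent bundles. These
structures must first be set up and matched with \eqref{eq:f}.

\emph{Through the generator.} This is the shortest self-contained
argument in all dimensions that we know from the literature; its
ingredients can be found in \cite[Chapter~V]{ikeda}. Write
$Gh=h'f+P_\sigma h$ and $\mathcal L_ah=h'a$ for a test function $h$.
There are four steps:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item in each coordinate system, use the product rule to write $G$ as
 a vectorfield plus $\frac12\sum_j\mathcal L_{\sigma_j}^2$;
\item check $G(h\circ T)=(\tilde Gh)\circ T$ by the second order chain
 rule;
\item check the same relation for $\mathcal L_{\sigma_j}^2$ by using
 the first order chain rule twice;
\item subtract, and recover the vectorfield from its action on test
 functions.
\end{enumerate}

\emph{By computing in the new coordinates.} \Sla{} evaluates the
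systems in the diagram and differentiates $\tilde\sigma$ with respect
to $z=T(x)$. This brings in $\partial x/\partial z$, which he cancels
as a scalar. Gaeta and Lunini \cite[Appendix~A]{gaeta} verify an
infinitesimal counterpart, which also allows random symmetries, by a
longer computation with indices.

Our proof is closest to the last two. It keeps one product rule from
step~(i) and one chain rule from step~(iii), and has no steps (ii)
and~(iv). Unlike \Sla's computation it stays in the old coordinates,
so no inverse Jacobian appears and the dimension plays no role.

The saving lies in this arrangement, and we claim none of the
identities as new. Formula~\eqref{eq:key} below is the familiar rule
for changing coordinates in a flat covariant derivative. Its product
rule half appears in \cite[Corollary~22]{sladecek}, after the theorem,
and \eqref{eq:corr} is Corollary~21 there. A tangency relation is
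differentiated in the same way in \cite[Appendix~B]{kuranishi}. We
have not seen Pan's proof, and so short an argument may also be known
as folklore; our comparison is with the four arguments above.

\section{Transformations of It\^o Systems}

\subsection{The Correcting Term}

\begin{defn}
The {\bf correcting term} and the {\bf correcting mapping} are
\[
\corr_\sigma:=-\frac12\sum_{j=1}^k\sigma_j'\sigma_j,\qquad
\Corr(f,g,\sigma,U,x_0):=(f+\corr_\sigma,g,\sigma,U,x_0).
\]
\end{defn}

The mapping $\Corr$ always uses the dispersion of the system to which
it is applied. It leaves that dispersion unchanged, so it is a
bijection whose inverse subtracts the same term.

\begin{theo}\label{th:main}
Let $n,m,k$ be arbitrary and let $T\colon U\to V$ be a $C^2$
diffeomorphism. For every It\^o system $\Theta_{1I}$ on $U$ with
differentiable dispersion, the diagram
\[
\begin{CD}
\Theta_{1I} @>{\TI T}>> \Theta_{2I}\\
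@V{\Corr}VV @VV{\Corr}V\\
\Theta_{1S} @>{\TS T}>> \Theta_{2S}
\end{CD}
\]
commutes. That is, $\Corr\circ\TI T=\TS T\circ\Corr$.
\end{theo}

\begin{proof}
Both paths transform $g$ and $\sigma$ by \eqref{eq:g} and
\eqref{eq:s}, so only the drifts have to be compared. Differentiate
\eqref{eq:s} in the direction $\sigma_j$. On the left the chain rule
gives $(\tilde\sigma_j'\circ T)\,T'\sigma_j$, and $T'\sigma_j$ is
again $\tilde\sigma_j\circ T$. With the product rule on the right,
\begin{equation}\label{eq:key}
(\tilde\sigma_j'\tilde\sigma_j)\circ T
 =T''(\sigma_j,\sigma_j)+T'\sigma_j'\sigma_j .
\end{equation}
Subtract half the sum of these $k$ equations from \eqref{eq:f}. The
terms with $T''$ cancel, leaving
\[
(\tilde f+\corr_{\tilde\sigma})\circ T=T'(f+\corr_\sigma).
\]
The two sides are the drifts along the two paths, evaluated at $T(x)$.
\end{proof}

\begin{rem}
Solving for either transformation gives the equivalent forms
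\begin{equation}\label{eq:conj}
\TI T=\Corr^{-1}\circ\TS T\circ\Corr,\qquad
\TS T=\Corr\circ\TI T\circ\Corr^{-1}.
\end{equation}
In \cite[Theorem~18]{sladecek} the second formula is printed with its
factors in the opposite order. The order in \eqref{eq:conj} is the one
required by the diagram there.
\end{rem}

\begin{rem}
Summing \eqref{eq:key} expresses the It\^o term through correcting
terms:
\begin{equation}\label{eq:corr}
P_\sigma T=T'\corr_\sigma-\corr_{\tilde\sigma}\circ\,T.
\end{equation}
We never inverted $T$. Hence \eqref{eq:corr} holds for any $C^2$
mapping between open sets of any two dimensions, provided that
$\sigma$ and $\tilde\sigma$ are differentiable and satisfy
\eqref{eq:s}.
\end{rem}

Feedback can be added to the diagram, as in
\cite[Corollary~19]{sladecek}.

\begin{coroll}\label{co:fb}
For every $C^2$ diffeomorphism $T$ and every regular feedback,
$\Corr\circ\JI=\JS\circ\Corr$.
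\end{coroll}

\begin{proof}
In either order, $\Corr$ and $\FB$ take $(f,g,\sigma)$ to
$(f+g\alpha+\corr_\sigma,g\beta,\sigma)$. So they commute, and
Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Composition of Coordinate Transformations}

The composition law is obtained in \cite[Theorem~23]{sladecek} by a
separate second order computation in dimension one. It follows in
every dimension from the diagram.

\begin{coroll}\label{co:comp}
For $C^2$ diffeomorphisms $R\colon U\to V$ and $Q\colon V\to W$ we
have $\TI Q\circ\TI R=\TI{Q\circ R}$.
\end{coroll}

\begin{proof}
The chain rule $(Q\circ R)'=(Q'\circ R)R'$ gives
$\TS Q\circ\TS R=\TS{Q\circ R}$. Conjugate by $\Corr$ and use
\eqref{eq:conj}.
\end{proof}

\section{It\^o $g\sigma$-linearization}

\begin{theo}\label{th:lin}
Let $\Theta_I$ be an It\^o system with differentiable dispersion, and
let $\Theta_S=\Corr(\Theta_I)$. A triple $(T,\alpha,\beta)$,
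consisting of a $C^2$ diffeomorphism and a regular feedback,
$g\sigma$-linearizes $\Theta_I$ if and only if it $g\sigma$-linearizes
the Stratonovich system $\Theta_S$. In that case
$\JI(\Theta_I)=\JS(\Theta_S)$.
\end{theo}

\begin{proof}
Let $\Lambda$ be a controllable $g\sigma$-linear system. Its
dispersion is constant, so $\Corr(\Lambda)=\Lambda$. Since $\Corr$ is
injective, Corollary~\ref{co:fb} gives
\[
\JI(\Theta_I)=\Lambda
\iff\Corr(\JI(\Theta_I))=\Lambda
\iff\JS(\Theta_S)=\Lambda.\qedhere
\]
\end{proof}

This contains \cite[Theorem~27]{sladecek}. The same triple serves both
systems, so any further smoothness or boundedness demanded of it
carries over. The hypotheses $f(x_0)=0$ and $\corr_\sigma(x_0)=0$ made
there ensure that both drifts vanish at $x_0$. The equivalence does
not depend on them.

\section{Example---Cubic Change of Coordinates}

The correcting term of the crane studied in \cite{sladecek} is zero.
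Here is a system for which it is not. Near $x_0=0$ in $\RR^2$ take
\[
f=\begin{pmatrix}x_2-x_1^3\\0\end{pmatrix},\quad
g=\begin{pmatrix}0\\1\end{pmatrix},\quad
\sigma=\begin{pmatrix}1\\3x_1^2\end{pmatrix},\quad\text{so that}\quad
\corr_\sigma=\begin{pmatrix}0\\-3x_1\end{pmatrix}.
\]
For $z=T(x)=(x_1,\,x_2-x_1^3)$ the Stratonovich rule gives
\[
T'(f+\corr_\sigma)=\begin{pmatrix}z_2\\-3z_1^2z_2-3z_1\end{pmatrix},
\quad T'g=\begin{pmatrix}0\\1\end{pmatrix},
\quad T'\sigma=\begin{pmatrix}1\\0\end{pmatrix}.
\]
The feedback $u=3z_1^2z_2+3z_1+v$ therefore yields the controllable
linear system
\[
dz_1=z_2\,dt+dw,\qquad dz_2=v\,dt.
\]
By Theorem~\ref{th:lin} it does the same for the It\^o system. As a
check, direct computation gives
$P_\sigma T=(0,-3x_1)^{\top}=T'\corr_\sigma$.

\section{Conclusion}

\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For differentiable dispersion and $C^2$ coordinates, the
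 correcting term theorem follows in every dimension by differentiating
 the transformation rule of each $\sigma_j$ along $\sigma_j$ itself.
\item Under the same assumptions, compatibility with feedback, the
 composition law, and the equivalence of It\^o and Stratonovich
 $g\sigma$-linearization need no further computation with second
 derivatives.
\end{enumerate}

\end{document}
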